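\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Spatial localization for nonlinear stochastic models\\ by a monotonicity argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

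\begin{abstract}
Large stochastic models of excitable media often have covariance matrices that are concentrated near the diagonal. Chen, Majda and Tong proved this for $N$ components on a ring with nearest neighbor and mean field interactions: at a fixed time, covariances decay exponentially with distance, up to a term of order $1/N$. The assumptions are additive noise, independent Gaussian initial data, a one-sided bound on the self-interaction and Lipschitz couplings. This article gives a short, elementary proof of their theorem and of the underlying comparison with a linear surrogate model. If the surrogate is driven by the same noise as the nonlinear model, then a surrogate component plus or minus a $1$-Lipschitz function of the matching nonlinear component is increasing in the noise increments. The comparison then follows from the Harris inequality, whose short proof is included. No numerical scheme, derivative flow or covariance representation formula is needed. Two of the original explicit formulas require correction, as linear examples show, and they are proved here in corrected form.
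\end{abstract}

\section{Introduction}
Stochastic models of excitable media and of the atmosphere have so many components that only a few realizations can be simulated. Their covariance matrices can still be estimated when distant components are almost uncorrelated, a property known as spatial localization. Chen, Majda and Tong \cite{CMT} established it for a broad class of nonlinear systems with local and mean field interactions. Their main tool is a comparison principle, which bounds each covariance of the nonlinear system by the corresponding covariance of a linear surrogate model.

The usual strategies for such estimates begin with an exact formula for the covariance in terms of derivatives. In \cite{CMT} the equation is replaced by a splitting scheme, the covariance is telescoped over the time steps, and each term is rewritten by Gaussian interpolation. A matrix equation for a product of two derivative flows is then estimated, and a strong error bound removes the discretization. A second strategy integrates products of gradients of the Markov semigroup over time. It is classical for particle systems with jumps \cite[Chapter I.4]{Lig85}, \cite{DLLY}. In the present setting it calls for regularity of the Kolmogorov equation, or an approximation argument, because the noise may be degenerate and the Jacobian of the drift unbounded. A third strategy, mentioned as a possibility in \cite{CMT}, is Malliavin calculus. This is the shortest of the three once one has the Clark--Ocone formula \cite{Nua06} and the Malliavin differentiability of the solution for one-sided Lipschitz drifts \cite{IRS}. The last two strategies also need an extra step for the random initial condition. Related estimates are known for Gibbs measures \cite{Men14} and for pure mean field dynamics \cite{BD24}.

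This paper uses the sign of a covariance instead of a formula for it. We drive a scalar surrogate $y=(y_1,\dots,y_N)$ with the noise of the nonlinear system $\bfx=(\bfx_1,\dots,\bfx_N)$. When an increment of the noise is raised, $y_i$ goes up by at least the distance that $\bfx_i$ moves. Hence both
\[
y_i(t)+g(\bfx_i(t))\qquad\text{and}\qquad y_i(t)-g(\bfx_i(t))
\]
are increasing functions of the noise whenever $g$ is $1$-Lipschitz. Increasing functions are positively correlated, and the sum of two such correlation inequalities is the comparison principle. Each of the three strategies above also needs a differential inequality for the response of the solution to a perturbation. Here that inequality is the only estimate on the nonlinear dynamics beyond well-posedness. The probabilistic input rests on the fact that $(A(z)-A(z'))(B(z)-B(z'))\geq0$ for nondecreasing functions $A$ and $B$ of one variable.

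The tools are classical. Positive correlation of increasing functions of independent variables is due to Harris \cite{Har60} and to Esary, Proschan and Walkup \cite{EPW67}. Barbato \cite{Bar05} proved the version for Brownian paths ordered by their increments, and applied it to equations whose solutions are themselves increasing; see also \cite{MP06,Leg24}. The device of controlling a non-monotone function by adding it to and subtracting it from a dominating increasing function is Newman's \cite{New80,New83}. The contribution of this article is the observation that the surrogate of \cite{CMT}, suitably coupled to the noise, is such a dominating function, even when the nonlinear dynamics is not monotone. We have not found this argument in the literature. All of the tools are proved below in the form used, and no result of \cite{CMT} is assumed.

Section \ref{sec:setup} introduces the model and the localization theorem. Section \ref{sec:analysis} states the comparison principle, the two lemmas behind it and the explicit bounds. Section \ref{sec:examples} contains examples, two of which show that a matrix exponential in \cite[Theorem 3.1]{CMT} must be time ordered and that the exponents in \cite[Theorem 3.3]{CMT} need a factor $2$. These corrections do not affect the localization theorem \cite[Theorem 2.1]{CMT}, which is proved as stated. Section \ref{sec:conclusions} concludes, and the proofs are collected in the Appendix.

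\section{Problem setup and main results}\label{sec:setup}
The state $\bfx=(\bfx_1,\dots,\bfx_N)$ consists of $N$ blocks in $\reals^q$, which evolve according to
\begin{equation}\label{eq:sde}
d\bfx_i=\bff_i(s,\bfx_{i-1},\bfx_i,\bfx_{i+1})\,ds+\frac1N\sum_{j=1}^N\bfh_i(s,\bfx_j)\,ds+\Sigma\,d\bfw_i,\qquad \bfx_i(0)=m_0+\Sigma_0\xi_i .
\end{equation}
The $\bfw_i$ are standard Wiener processes in $\reals^q$, the $\xi_i$ are standard Gaussian vectors in $\reals^q$, and all of them are independent. The $q\times q$ matrices $\Sigma$ and $\Sigma_0$ may be singular. Indices are taken modulo $N$, and $\bfd(i,j)$ is the distance on this cycle. Throughout, $\bff_i$ and $\bfh_i$ are Borel functions that are $C^1$ in the state variables, and they and their state derivatives are locally bounded. We take $N\geq3$ for ease of notation. For $N\leq2$ the same proofs apply once the bounds attached to coinciding indices are added together.

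For a Lipschitz function $g:\reals^q\to\reals$, we write $\|\nabla g\|_\infty$ for its Lipschitz constant. The following result contains \cite[Theorem 2.1]{CMT}, where the coefficients do not depend on $i$.

\begin{thm}\label{thm:local}
Fix $t>0$. Suppose there are constants $\lambda_0\in\reals$ and $\lambda_F,\lambda_H\geq0$ such that, for all indices, all states and all $s\leq t$,
\begin{equation}\label{eq:lambda}
\nabla_{\bfx_i}\bff_i+(\nabla_{\bfx_i}\bff_i)^T\preceq2\lambda_0\bfI_q,\qquad
\|\nabla_{\bfx_{i\pm1}}\bff_i\|\leq\lambda_F,\qquad
\|\nabla\bfh_i\|\leq\lambda_H .
\end{equation}
For each $\beta>0$ there is a constant $C_{\beta,t}$, depending only on $\beta,t,\lambda_0,\lambda_F,\lambda_H,\Sigma$ and $\Sigma_0$, such that every Lipschitz $g$ satisfies
\[
|\cov(g(\bfx_i(t)),g(\bfx_j(t)))|\leq C_{\beta,t}\|\nabla g\|_\infty^2\left(e^{-\beta\bfd(i,j)}+\frac1N\right)
\]
for all $i,j$. The term $1/N$ can be omitted if all the $\bfh_i$ vanish.
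\end{thm}

Theorem \ref{thm:explicit} gives a value for $C_{\beta,t}$. The displayed definition of $\lambda_0$ in \cite{CMT} omits the factor $2$ in \eqref{eq:lambda}, while the surrogate and the linear example there use the present normalization. The choice makes no difference to Theorem \ref{thm:local}.

\subsection{Spatial averaging and covariance truncation}
The two applications given in \cite{CMT} follow by summing the estimate over $j$. First, a spatial average over a single realization has variance of order $1/N$:
\[
\var\Big(\frac1N\sum_{i=1}^Ng(\bfx_i(t))\Big)\leq\frac{2C_{\beta,t}\|\nabla g\|_\infty^2}{(1-e^{-\beta})N}.
\]
Second, suppose the $\bfh_i$ vanish. Deleting the entries with $\bfd(i,j)>L$ from the covariance matrix of $(g(\bfx_i(t)))_i$ then changes it by at most $2C_{\beta,t}\|\nabla g\|_\infty^2e^{-\beta L}/(1-e^{-\beta})$ in operator norm.

\subsection{Preliminaries}
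We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[A]_{i,j}$ for matrix entries. The symbol $\preceq$ is the order of symmetric matrices as quadratic forms, whereas $\leq$ between vectors or matrices is meant entry by entry.

The random input is $\omega=(\xi,\bfw)$. It takes values in $\Omega=\reals^{qN}\times C_0([0,t];\reals^{qN})$, where $C_0$ denotes continuous paths that start at zero. Since the noise is additive, the integral form of \eqref{eq:sde} can be solved for every $\omega\in\Omega$ (Appendix \ref{app:ode}). We therefore regard the solution as a function on $\Omega$.

\section{Comparison of covariance matrices}\label{sec:analysis}

\subsection{A linear surrogate with the same noise}
Let $F_*,H_*:[0,t]\to\reals^{N\times N}$ be integrable, with $[F_*]_{i,j}=0$ when $\bfd(i,j)>1$. Following \cite{CMT}, we say that they dominate \eqref{eq:sde} if, for all indices, all states and all $s\leq t$,
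\begin{enumerate}[(1)]
\item $\nabla_{\bfx_i}\bff_i+(\nabla_{\bfx_i}\bff_i)^T\preceq2[F_*(s)]_{i,i}\bfI_q$;
\item $\|\nabla_{\bfx_{i\pm1}}\bff_i\|\leq[F_*(s)]_{i,i\pm1}$;
\item $\frac1N\|\nabla_{\bfx_j}\bfh_i(s,\bfx_j)\|\leq[H_*(s)]_{i,j}$.
\end{enumerate}
The matrix $G_*=F_*+H_*$ then has nonnegative off-diagonal entries. Define its propagator $U$ and the matrix $Q$ by
\[
\partial_sU(s,r)=G_*(s)U(s,r),\qquad U(r,r)=\bfI_N,\qquad Q(s)=U(t,t-s)U(t,t-s)^T .
\]

Let $\sigma\in\reals^q$ list the Euclidean lengths of the columns of $\Sigma$, and let $\sigma_0$ do the same for $\Sigma_0$. Then $\|\sigma\|=\|\Sigma\|_F$ and $\|\sigma_0\|=\|\Sigma_0\|_F$, and the triangle inequality gives
\begin{equation}\label{eq:columns}
\|\Sigma a\|\leq\langle\sigma,a\rangle,\qquad\|\Sigma_0a\|\leq\langle\sigma_0,a\rangle\qquad\text{for all }a\in\reals^q\text{ with }a\geq0 .
\end{equation}
Our surrogate has one real variable at each site and uses the same $\omega$ as \eqref{eq:sde}:
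\begin{equation}\label{eq:surrogate}
dy_i=[G_*(s)y]_i\,ds+\langle\sigma,d\bfw_i\rangle,\qquad y_i(0)=\langle\sigma_0,\xi_i\rangle .
\end{equation}

\begin{thm}\label{thm:compare}
Suppose $(F_*,H_*)$ dominates \eqref{eq:sde}, and let $g$ be Lipschitz. Then each $g(\bfx_i(t))$ is square integrable, and for all $i,j$,
\begin{align}
|\cov(g(\bfx_i(t)),g(\bfx_j(t)))|&\leq\|\nabla g\|_\infty^2\cov(y_i(t),y_j(t))\label{eq:compare}\\
&=\|\nabla g\|_\infty^2\left(\|\Sigma_0\|_F^2[Q(t)]_{i,j}+\|\Sigma\|_F^2\int_0^t[Q(s)]_{i,j}\,ds\right).\label{eq:formula}
\end{align}
\end{thm}

The law of $\bfx$ depends on $\Sigma$ and $\Sigma_0$ only through $\Sigma\Sigma^T$ and $\Sigma_0\Sigma_0^T$, so both matrices may be taken symmetric. Then $\|\Sigma\|_F^2=\tr\Sigma^2\leq\sqrt q\,\|\Sigma^2\|_F$, and likewise for $\Sigma_0$. The constants in \eqref{eq:formula} are thus no larger than those of \cite[Theorem 3.1]{CMT}. That statement writes $\exp(\int_{t-s}^tG_*(r)\,dr)$ for $U(t,t-s)$. The two agree when the matrices $G_*(r)$ commute, in particular when $G_*$ is constant. In general the propagator is required, as Section \ref{sec:linear} shows.

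\subsection{Increasing functions of the noise}
Call $\omega'\in\Omega$ an \emph{upward shift} of $\omega$ if $\omega'-\omega=(a,\phi)$, where $a\geq0$ and every coordinate of the path $\phi$ is piecewise linear and nondecreasing. Call a Borel function $A:\Omega\to\reals$ \emph{increasing} if $A(\omega')\geq A(\omega)$ for all such pairs.

Theorem \ref{thm:compare} comes from two lemmas. The first is deterministic.

\begin{lem}\label{lem:path}
Suppose $(F_*,H_*)$ dominates \eqref{eq:sde}. Let $\omega'$ be an upward shift of $\omega$, and let $(\bfx',y')$ and $(\bfx,y)$ be the corresponding solutions of \eqref{eq:sde} and \eqref{eq:surrogate}. Then
\[
\|\bfx_i'(t)-\bfx_i(t)\|\leq y_i'(t)-y_i(t),\qquad i=1,\dots,N.
\]
\end{lem}

The second is the Harris inequality \cite{Har60,EPW67,Bar05}, and it does not involve the equation.

\begin{lem}\label{lem:harris}
If $A$ and $B$ are increasing and square integrable, then $\cov(A,B)\geq0$.
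\end{lem}

\subsection{Local and global contributions}
Under \eqref{eq:lambda} the surrogate can be chosen constant in time and homogeneous in space, and its covariance can be estimated by hand. For $\beta>0$ and $\lambda\in\reals$, put
\[
\lambda_\beta=\lambda_0+\lambda_F(e^\beta+e^{-\beta}),\qquad\eta_\beta=\lambda_\beta+\lambda_H,\qquad
V_t(\lambda)=\|\Sigma_0\|_F^2\,e^{2\lambda t}+\|\Sigma\|_F^2\int_0^te^{2\lambda s}\,ds .
\]

\begin{thm}\label{thm:explicit}
Assume \eqref{eq:lambda}. For every $\beta>0$, every Lipschitz $g$ and all $i,j$,
\begin{equation}\label{eq:explicit}
|\cov(g(\bfx_i(t)),g(\bfx_j(t)))|\leq\|\nabla g\|_\infty^2\left(2V_t(\lambda_\beta)\,e^{-\beta\bfd(i,j)}+\frac{V_t(\eta_\beta)-V_t(\lambda_\beta)}N\right).
\end{equation}
In particular, Theorem \ref{thm:local} holds with $C_{\beta,t}=2V_t(\eta_\beta)$.
\end{thm}

The bound printed in \cite[Theorem 3.3]{CMT} has the same shape, with the noise constants discussed above and a factor $2(1+e^{-\beta})/(1-e^{-\beta})$ on the second term. However, it has $e^{\lambda t}$ and $e^{\lambda s}$ where $V_t$ has $e^{2\lambda t}$ and $e^{2\lambda s}$. When $\eta_\beta\leq0$, that bound follows from \eqref{eq:explicit} in the normalization \eqref{eq:lambda}, because
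\[
e^{2\lambda_\beta s}\leq e^{\lambda_\beta s},\qquad e^{2\eta_\beta s}-e^{2\lambda_\beta s}\leq2(e^{\eta_\beta s}-e^{\lambda_\beta s}).
\]
When $\eta_\beta>0$ it can fail; see Section \ref{sec:linear}.

\subsection{Long time behavior}
For $\lambda<0$ we have $V_t(\lambda)\leq\|\Sigma_0\|_F^2+\|\Sigma\|_F^2/(2|\lambda|)$. Since $\eta_\beta\to\lambda_0+2\lambda_F+\lambda_H$ as $\beta\to0$, we recover the stability criterion of \cite{CMT}.

\begin{cor}
Suppose \eqref{eq:lambda} holds at all times and $\lambda_0+2\lambda_F+\lambda_H<0$. Then $\eta_\beta<0$ for all small $\beta>0$. For such $\beta$, Theorem \ref{thm:local} holds for every $t$ with the constant $2\|\Sigma_0\|_F^2+\|\Sigma\|_F^2/|\eta_\beta|$.
\end{cor}

\section{Test examples}\label{sec:examples}

\subsection{Linear models}\label{sec:linear}
Let $q=1$, $m_0=0$, $\Sigma,\Sigma_0\geq0$ and $g(x)=x$. If the drift of \eqref{eq:sde} is exactly $G_*(s)\bfx$, then $\bfx=y$ and \eqref{eq:compare} is an equality. Two models of this kind, both with $\Sigma=0$ and $\Sigma_0=1$, explain the corrections mentioned above.

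\medskip
\noindent\textbf{1. Time dependent local interaction.}
Let $\alpha\geq0$ be a smooth function supported in $[0,1]$ with integral $1$. Take $N=3$, $t=2$ and
\[
\dot x_1=0,\qquad\dot x_2=\alpha(s)x_1,\qquad\dot x_3=\alpha(s-1)x_2 .
\]
Then $x_3(2)=x_1(0)+x_2(0)+x_3(0)$ has variance $3$. The last row of $\exp(\int_0^2G_*(r)\,dr)$ is $(\frac12,1,1)$. Using this matrix in place of $U(2,0)$ would give the false upper bound $9/4$.

\medskip
\noindent\textbf{2. Pure mean field interaction.}
Take $\bff_i=0$ and $\bfh_i(s,x)=x$, so that $\lambda_0=\lambda_F=0$ and $\lambda_H=1$ in either normalization of $\lambda_0$. For $i\neq j$,
\[
\cov(x_i(t),x_j(t))=\frac{e^{2t}-1}N ,
\]
which is exactly the limit of the right side of \eqref{eq:explicit} as $\beta\to\infty$. The bound printed in \cite[Theorem 3.3]{CMT} tends to $2(e^t-1)/N$, which is too small for every $t>0$.

\subsection{The coupled FitzHugh--Nagumo model}
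The motivating example of \cite{CMT} has $\bfx_i=(u_i,v_i)$. After a rescaling of the inhibitor $v_i$, it reads
\begin{align*}
du_i&=\epsilon^{-1}\Big(u_i-\tfrac13u_i^3-\sqrt\epsilon\,v_i+d_u(u_{i+1}-2u_i+u_{i-1})+\gamma(\bar u-u_i)\Big)ds+\epsilon^{-1/2}\delta_1\,dW_{u_i},\\
dv_i&=\epsilon^{-1/2}(u_i+a)\,ds+\epsilon^{-1/2}\delta_2\,dW_{v_i},
\end{align*}
where $\bar u$ is the average of the $u_j$, $\epsilon>0$ and $d_u,\gamma\geq0$. The Jacobian is unbounded, and the inhibition prevents the flow from preserving the coordinate order. Neither feature matters for the proof. The off-diagonal entries of $\nabla_{\bfx_i}\bff_i$ cancel in its symmetric part, so \eqref{eq:lambda} holds with
\[
\lambda_0=\epsilon^{-1}\max\{1-2d_u-\gamma,0\},\qquad\lambda_F=d_u/\epsilon,\qquad\lambda_H=\gamma/\epsilon .
\]
Theorem \ref{thm:explicit} applies with $\|\Sigma\|_F^2=(\delta_1^2+\delta_2^2)/\epsilon$.

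\section{Conclusions}\label{sec:conclusions}
For the models \eqref{eq:sde}, the covariance comparison principle reflects a pathwise fact. A dominating surrogate responds to an upward shift of the noise at least as strongly as the nonlinear system does. The Harris inequality turns this into an inequality between covariances, and spatial localization reduces to an estimate for one matrix exponential. The argument relies on the noise being additive, since that is what makes it cancel in the difference of two solutions. State dependent noise is not covered.

\appendix
\section{Proofs}

\subsection{Facts about ordinary differential equations}\label{app:ode}
Let $\bfb_i(s,\bfx)$ denote the full drift of the $i$-th block of \eqref{eq:sde}. Given two states, set $\bfu=\bfx'-\bfx$ and integrate the Jacobian of $\bfb_i$ along the segment from $\bfx$ to $\bfx'$. Conditions (1)--(3) give
\begin{equation}\label{eq:onesided}
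\langle\bfu_i,\bfb_i(s,\bfx')-\bfb_i(s,\bfx)\rangle\leq\|\bfu_i\|\sum_{j=1}^N[G_*(s)]_{i,j}\|\bfu_j\| .
\end{equation}

This also yields the usual pathwise well-posedness. With $D=\operatorname{diag}(\Sigma,\dots,\Sigma)$, the function $\bfz=\bfx-D\bfw$ must solve the locally Lipschitz equation $\dot\bfz=\bfb(s,\bfz+D\bfw)$. Summing \eqref{eq:onesided} over $i$ shows that $\langle\bfz,\dot\bfz\rangle\leq\|G_*\|\|\bfz\|^2+\|\bfz\|\|\bfb(s,D\bfw)\|$. By Gronwall's inequality, a unique solution exists on $[0,t]$ for every $\omega$ and depends continuously on $\omega$. The same is true for the linear equation \eqref{eq:surrogate}.

We will use the standard comparison lemma for cooperative linear systems.

\begin{lem}\label{lem:ode}
Let $M:[0,t]\to\reals^{N\times N}$ be integrable with nonnegative off-diagonal entries, and let $U_M$ be its propagator. Then $U_M(s,r)\geq0$ for $r\leq s$. If $p$ is absolutely continuous and $\dot p\geq Mp$ almost everywhere, then $p(s)\geq U_M(s,0)p(0)$ for all $s$.
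\end{lem}
\begin{proof}
The matrix $M+\|M\|\bfI_N$ is nonnegative, hence so is every term of the Picard series for its propagator. That propagator is $\exp(\int_r^s\|M\|)\,U_M(s,r)$, which proves the first claim. The second follows from Duhamel's formula,
\[
p(s)=U_M(s,0)p(0)+\int_0^sU_M(s,r)\big(\dot p(r)-M(r)p(r)\big)\,dr .\qedhere
\]
\end{proof}

\subsection{Response to an upward shift}
\begin{proof}[Proof of Lemma \ref{lem:path}]
Write $\omega'-\omega=(a,\phi)$, $\bfu=\bfx'-\bfx$, $v=y'-y$ and $\rho_i=\|\bfu_i\|$. The path $\bfw$ cancels in both differences. Hence $\bfu$, $v$ and $\rho$ are absolutely continuous, and almost everywhere
\[
\dot\bfu_i=\bfb_i(s,\bfx')-\bfb_i(s,\bfx)+\Sigma\dot\phi_i,\qquad\dot v_i=[G_*v]_i+\langle\sigma,\dot\phi_i\rangle ,
\]
with $\dot\phi_i\geq0$. At almost every time,
\[
\dot\rho_i\leq[G_*\rho]_i+\langle\sigma,\dot\phi_i\rangle .
\]
Where $\rho_i>0$, this follows from $\dot\rho_i=\langle\bfu_i,\dot\bfu_i\rangle/\rho_i$ together with \eqref{eq:onesided} and \eqref{eq:columns}. Where $\rho_i=0$, the function $\rho_i$ is at a minimum, so its derivative is zero whenever it exists, while the right side is nonnegative.

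Thus $p=v-\rho$ satisfies $\dot p\geq G_*p$. Moreover $p_i(0)=\langle\sigma_0,a_i\rangle-\|\Sigma_0a_i\|\geq0$ by \eqref{eq:columns}. Lemma \ref{lem:ode} gives $p(t)\geq0$.
\end{proof}

\subsection{The Harris inequality}
\begin{proof}[Proof of Lemma \ref{lem:harris}]
Truncation at the levels $\pm R$ preserves monotonicity and converges in $L^2$ as $R\to\infty$, so we may assume that $A$ and $B$ are bounded.

Consider first coordinatewise nondecreasing functions of independent real random variables $Z_1,\dots,Z_m$. For $m=1$, take an independent copy $Z_1'$ of $Z_1$. Then
\[
2\cov(A,B)=\E\big[(A(Z_1)-A(Z_1'))(B(Z_1)-B(Z_1'))\big]\geq0 .
\]
For $m>1$, both terms in
\[
\cov(A,B)=\E\cov(A,B\mid Z_m)+\cov\big(\E[A\mid Z_m],\E[B\mid Z_m]\big)
\]
are nonnegative, the first by induction and the second by the case $m=1$.

Now let $Z^{(n)}$ list the coordinates of $\xi$ and of the increments of $\bfw$ over the $2^n$ equal subintervals of $[0,t]$. These are independent. Write $\bfw=\bfw^{(n)}+\bfr^{(n)}$, where $\bfw^{(n)}$ is the piecewise linear interpolation on this grid. The remainder $\bfr^{(n)}$ consists of Brownian bridges. It is jointly Gaussian with $Z^{(n)}$ and uncorrelated with it, hence independent of it. So $A_n=\E[A\mid Z^{(n)}]$ is obtained by averaging $A(\xi,\bfw^{(n)}+\bfr^{(n)})$ over $\bfr^{(n)}$.

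Raising one coordinate of $Z^{(n)}$ with $\bfr^{(n)}$ fixed is an upward shift. Therefore $A_n$ is a nondecreasing function of $Z^{(n)}$, and so is $B_n=\E[B\mid Z^{(n)}]$. It follows that $\cov(A_n,B_n)\geq0$. The $\sigma$-fields of the $Z^{(n)}$ increase and together generate the Borel $\sigma$-field of $\Omega$. By martingale convergence, $A_n\to A$ and $B_n\to B$ in $L^2$.
\end{proof}

\subsection{The comparison principle}
\begin{proof}[Proof of Theorem \ref{thm:compare}]
By scaling, it suffices to treat $1$-Lipschitz $g$. Put $X_k=g(\bfx_k(t))$ and $Y_k=y_k(t)$. By Lemma \ref{lem:path}, both $Y_k+X_k$ and $Y_k-X_k$ are increasing. The $Y_k$ are Gaussian. If the $X_k$ are square integrable, Lemma \ref{lem:harris} gives
\[
\cov(Y_i,Y_j)\pm\cov(X_i,X_j)=\tfrac12\cov(Y_i+X_i,\,Y_j\pm X_j)+\tfrac12\cov(Y_i-X_i,\,Y_j\mp X_j)\geq0 ,
\]
which is \eqref{eq:compare}.

To check square integrability, apply this with $i=j=k$ to the truncations of $g$, which are bounded and $1$-Lipschitz. For an independent copy $\widetilde X_k$ of $X_k$, Fatou's lemma gives $\E(X_k-\widetilde X_k)^2\leq2\var Y_k$. By Fubini's theorem, $\E(X_k-c)^2<\infty$ for some real $c$.

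Finally, $y(t)=U(t,0)y(0)+\int_0^tU(t,r)\,dW(r)$, where $W_k=\langle\sigma,\bfw_k\rangle$. The vector $y(0)$ has covariance $\|\Sigma_0\|_F^2\bfI_N$, and $W$ is an independent Wiener process with covariance $\|\Sigma\|_F^2\bfI_N$ per unit time. Taking covariances and substituting $r=t-s$ gives \eqref{eq:formula}.
\end{proof}

\subsection{Decay of the surrogate covariance}
\begin{proof}[Proof of Theorems \ref{thm:explicit} and \ref{thm:local}]
Let $\Pi$ be the projection whose entries all equal $1/N$. By \eqref{eq:lambda}, the system is dominated by the constant matrices
\[
[F_*]_{i,i}=\lambda_0,\qquad[F_*]_{i,i\pm1}=\lambda_F,\qquad H_*=\lambda_H\Pi .
\]
They are symmetric, so $Q(s)=e^{2sG_*}$. Also $F_*\Pi=\Pi F_*=\mu\Pi$ with $\mu=\lambda_0+2\lambda_F\leq\lambda_\beta$, and hence
\begin{equation}\label{eq:split}
e^{sG_*}=e^{sF_*}+e^{\mu s}(e^{\lambda_Hs}-1)\Pi .
\end{equation}

Fix $j$ and define a positive vector $p$ on the cycle by $p_{j+k}=e^{-\beta k}+e^{-\beta(N-k)}$ for $0\leq k\leq N$. Then
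\[
p_j\geq1,\qquad p_i\leq2e^{-\beta\bfd(i,j)},\qquad p_{i-1}+p_{i+1}\leq(e^\beta+e^{-\beta})p_i .
\]
The last relation is an equality for $i\neq j$, and it holds for $i=j$ because $p$ is largest there. Thus $F_*p\leq\lambda_\beta p$. Lemma \ref{lem:ode}, applied with $M=F_*$ to the function $s\mapsto e^{\lambda_\beta s}p$ on $[0,2t]$, yields
\[
[e^{sF_*}]_{i,j}\leq[e^{sF_*}p]_i\leq e^{\lambda_\beta s}p_i\leq2e^{\lambda_\beta s}e^{-\beta\bfd(i,j)} .
\]
Together with \eqref{eq:split}, this gives
\[
[Q(s)]_{i,j}\leq2e^{2\lambda_\beta s}e^{-\beta\bfd(i,j)}+\frac{e^{2\eta_\beta s}-e^{2\lambda_\beta s}}N .
\]
Substitution into \eqref{eq:formula} proves \eqref{eq:explicit}. Since $0\leq V_t(\lambda_\beta)\leq V_t(\eta_\beta)$, Theorem \ref{thm:local} follows with $C_{\beta,t}=2V_t(\eta_\beta)$. If all the $\bfh_i$ vanish, we may take $\lambda_H=0$, and the second term in \eqref{eq:explicit} is zero.
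\end{proof}

\begin{thebibliography}{99}
\bibitem{Bar05} D.~Barbato. FKG inequality for Brownian motion and stochastic differential equations. \emph{Electron. Commun. Probab.}, 10:7--16, 2005.

\bibitem{BD24} A.~Bernou and M.~Duerinckx. Uniform-in-time estimates on corrections to mean field for interacting Brownian particles. arXiv:2405.19306.

\bibitem{CMT} N.~Chen, A.~J. Majda, and X.~T. Tong. Spatial localization for nonlinear dynamical stochastic models for excitable media. arXiv:1901.07318. Statements and numbering refer to the version of January 2019.

\bibitem{DLLY} P.~Doukhan, G.~Lang, S.~Louhichi, and B.~Ycart. A functional central limit theorem for interacting particle systems on transitive graphs. arXiv:math-ph/0509041.

\bibitem{EPW67} J.~D. Esary, F.~Proschan, and D.~W. Walkup. Association of random variables, with applications. \emph{Ann. Math. Statist.}, 38:1466--1474, 1967.

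\bibitem{Har60} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{IRS} P.~Imkeller, G.~dos Reis, and W.~Salkeld. Differentiability of SDEs with drifts of super-linear growth. arXiv:1803.06947.

\bibitem{Leg24} A.~Legrand. Some FKG inequalities for stochastic processes. arXiv:2407.13871.

\bibitem{Lig85} T.~M. Liggett. \emph{Interacting Particle Systems}. Springer, 1985.

\bibitem{MP06} Y.~Ma and N.~Privault. FKG inequality on the Wiener space via predictable representation. Preprint, 2006.

\bibitem{Men14} G.~Menz. A Brascamp--Lieb type covariance estimate. arXiv:1402.5160.

\bibitem{New80} C.~M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.}, 74:119--128, 1980.

\bibitem{New83} C.~M. Newman. A general central limit theorem for FKG systems. \emph{Comm. Math. Phys.}, 91:75--80, 1983.

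\bibitem{Nua06} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.
\end{thebibliography}
\end{document}
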